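# An Almost-Linear Size Threshold for Improving the Gershgorin Safeguard in Low-Rank DC Convexification

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence-certified variant of the difference-of-convex (DC) algorithm LazyIPDCA needs a verified lower bound on $\lambda_{\min}(Q+H)$, where $Q$ is a sparse Hessian of order $n$ and $H\succeq0$ has rank $r$. Its inexpensive fallback is the Gershgorin bound of $Q$. We ask how large a certificate must be to improve that bound. For fixed $\gamma\in(0,1]$ and large $n$, we give a randomized procedure that uses $O((\operatorname{nnz}(Q)+n)(1+r)^2n^\gamma)$ exact arithmetic operations and always returns a valid bound. With high probability it closes a fraction $2^{-O(1/\gamma)}$ of the gap between the Gershgorin bound and the eigenvalue, provided the relative gap is at least $1/\log n$. For $H=0$ it also returns an explicit sparse factorization. Conversely, for every $d\ge3$ there are matrices with $d$ nonzeros per row, Gershgorin shift $d$ and spectral shift at most $2\sqrt{d-1}$, for which every factorization with $O(n^{1+\gamma})$ nonzeros, $\gamma<1/4$, needs a shift of at least $d(d-1)^{-4\gamma}-o(1)$. This persists after any correction $H\succeq0$ of trace at most $\sqrt n$. On these matrices, size $n^{1+o(1)}$ gains nothing asymptotically, whereas every fixed exponent above one gains a constant factor. The optimal dependence on $\gamma$ remains open.

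**Keywords:** nonconvex quadratic programming; DC programming; Gershgorin bound; verified eigenvalue bounds; sparse factorization

**Mathematics Subject Classification:** 90C20, 90C26, 65F15, 68W20

## 1 Introduction

Let $\mathcal K\subseteq\mathbb R^n$ be a polyhedron, and let $Q$ be the sparse symmetric Hessian of the program

$$\min_{x\in\mathcal K}\quad f(x)=\tfrac12x^\top Qx+q^\top x. \tag{1}$$

Akoa's LazyIPDCA [1] convexifies (1) with a metric $M=H+\rho I$, where $H\succeq0$ has low rank. The purpose of $H$ is to allow a small shift $\rho$. The convergence theory, however, accepts a metric only once

$$Q+H+\rho I\succeq\mu I \tag{2}$$

has been proved for a prescribed $\mu>0$. The fallback in [1, Proposition 3] derives (2) from

$$\underline\lambda^{\mathrm G}=\min_i\Big(q_{ii}-\sum_{j\ne i}|q_{ij}|\Big). \tag{3}$$

This bound is computed in linear time, but it takes no account of $H$ or of cancellation among the signs of $Q$. Any tighter verified bound is permitted in its place. We study how much tighter a bound of comparable cost can be.

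The difficulty is visible when the sparsity graph has large girth. Every small neighborhood is then a tree, on which a diagonal change of variables removes the signs. An improved certificate must therefore combine information from distant coordinates. We show that it can do so while coupling far fewer than $n^2$ pairs.

There are three contributions. First, for every $\gamma>0$ we construct verified bounds that close a constant fraction of any non-negligible Gershgorin gap, at a cost overhead of $n^\gamma$ (Theorem 1 and Corollary 1). The construction accepts dense low-rank terms, so $H$ can lower the certified shift. Second, we prove that explicit factorizations cannot achieve such a gain with overhead $n^{o(1)}$, even after a correction of trace $\sqrt n$ (Theorem 2 and Corollary 2). Third, we give programs with one negative eigenvalue that an ideal rank-one metric solves in one step, while every low-trace metric with a small factorization is arbitrarily slow (Proposition 3).

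### 1.1 Relation to verified eigenvalue bounds and local certificates

Verified Cholesky factorization [15] certifies nearly the exact eigenvalue, but sparse graphs can force quadratic fill under every ordering [9]. Randomized Lanczos estimates [8] are fast, but an unlucky start can give an invalid bound. The interactive certificates of [5] have a probabilistic verifier. In the procedure below, randomness affects the quality of the bound and never its validity.

A second line of work limits the support of each column of a factor, known as the factor width [2]. The closest earlier results concern local certificates for Max-Cut and 2-XOR. O'Donnell and Schramm [12] prove nontrivial bounds on expanders using squares supported on $n^\alpha$ variables. Hopkins, Schramm and Trevisan [7] iterate a star inequality over walks of doubling length. We borrow this inequality. Their certificates average over all walks of mixing length and thus couple on the order of $n^2$ pairs. In the opposite direction, Charikar, Makarychev and Makarychev [3] build locally consistent solutions whose correlations decay along paths. Lemma 1 is a variant of their idea, and Theorem 2 carries it over to total factor size with corrections.

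A third line uses repeated squaring with sparsification [13, 14]. Our step adds two features. It splits the matrix into smaller diagonal blocks, and it separates the error that must be certified from the much smaller error that only affects quality. For graph cuts, the recursive flow method of [4] gives deterministic polylogarithmic approximations with overhead $n^\gamma$. To our knowledge, no earlier method certifies a constant fraction of the Gershgorin gap for general sparse matrices at that cost.

**Table 1.** Eigenvalue bounds for matrices with boundedly many nonzeros per row and a constant relative Gershgorin gap.

| Method | Always valid | Worst-case cost or size | Part of the gap closed |
|---|---|---|---|
| Gershgorin | yes | $O(n)$ | none |
| Randomized Lanczos [8] | no | nearly linear | nearly all |
| Verified Cholesky [15] | yes | $\Omega(n^2)$ | nearly all |
| Local squares [12], on expanders | yes | $\Omega(n^2)$ as constructed | a constant fraction |
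| Corollary 1 | yes | $O(n^{1+\gamma})$ | a fraction $2^{-O(1/\gamma)}$ |

Section 2 fixes the model. Sections 3–4 develop the construction, and Section 5 proves the lower bound and its consequences. Sections 6–7 describe the limitations and conclude.

## 2 Certificates and cost model

A *factorization* of a symmetric matrix $X$ is an identity $X=\sum_jv_jv_j^\top$ with any number of columns $v_j$. Its *size* is $\sum_j\operatorname{nnz}(v_j)$. It proves $X\succeq0$, and it can be checked by expansion in $O(\operatorname{nnz}(X)+\sum_j\operatorname{nnz}(v_j)^2)$ operations. Cholesky factors are a special case. A symmetric diagonally dominant matrix with nonnegative diagonal has a factorization of size $O(\operatorname{nnz}(X)+n)$ whose columns have at most two nonzeros.

Costs count exact real operations, including square roots, comparisons and uniform random draws.

**Notation.** We write $\|X\|$ for the spectral norm, $\|X\|_\infty$ for the largest absolute row sum, $X_{BC}$ for a submatrix, and $\operatorname{sym}X=(X+X^\top)/2$. Logarithms without a base are natural. In Sections 3–4 we fix $\gamma\in(0,1]$ and put

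$$\delta=\gamma/12,\qquad p_*=\lceil n^\delta\rceil,\qquad D=\lceil n^{5\delta}\rceil,\qquad \zeta=n^{-7\delta/3}. \tag{4}$$

There, $n$ is sufficiently large in terms of $\gamma$, and implied constants depend only on $\gamma$.

## 3 Localized squaring

### 3.1 The sampled step

A *state* is a partition of $\{1,\dots,n\}$ into blocks together with a matrix $P=S+L$. Both $S$ and $L$ are symmetric and block diagonal, and $\|S\|_\infty\le1$. Each block of $L$ is stored as $UV^\top$, where $U$ and $V$ have $r$ columns.

A step has two integer parameters, $p\in\{1,p_*\}$ and $2\le K\le1/\zeta$. Set $\nu=1$ if $p=1$, and $\nu=2$ otherwise. Split each block $B$ into $p$ *parts*, possibly empty, of size at most $\lceil|B|/p\rceil$.

Let $w\in B$ and let $C$ be a part of $B$. Write $s_w$ for row $w$ of $S$. Let $s_{wC}$ and $\ell_{wC}$ be row $w$ of $S$ and of $L$ with the entries outside $C$ set to zero. All three are treated as column vectors. Define

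$$\mu_{wC}=\|s_{wC}\|_1+\frac{\nu-\|s_w\|_1}{p}.$$

Then

$$\sum_C\mu_{wC}=\nu,\qquad \mu_{wC}\ge\max\{\|s_{wC}\|_1,\,1/p\}. \tag{5}$$

A *sample* for $(w,C)$ equals $\operatorname{sign}(S_{wi})e_i$ with probability $|S_{wi}|/\mu_{wC}$ for each $i\in C$, and equals zero otherwise. Its mean is $s_{wC}/\mu_{wC}$. A *star* consists of $K$ independent samples $\xi_1,\dots,\xi_K$. For each $(w,C)$, draw

$$R_{wC}=K^2\operatorname{nnz}(s_{wC})+D$$

stars, all independently. For a star $g$ belonging to $(w,C)$, put $w(g)=w$ and

$$\omega_g=\frac{\mu_{wC}}{R_{wC}},\qquad h_g=\frac{\ell_{wC}}{\mu_{wC}},\qquad z_g=\frac1K\sum_l\xi_l,$$

$$\Delta_g=\frac1K\sum_l\xi_l\xi_l^\top,\qquad W_g=\frac1{K(K-1)}\sum_{l\ne l'}\xi_l\xi_{l'}^\top.$$

Thus $\omega_g\le2/D$, and the weights of the stars with a given $w(g)$ sum to $\nu$. The matrix $\Delta_g$ is diagonal with trace at most one. Directly from the definitions,

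$$z_gz_g^\top=W_g+\frac{\Delta_g-W_g}{K},\qquad |(z_g)_i|\le(\Delta_g)_{ii},\qquad \sum_j|(W_g)_{ij}|\le(\Delta_g)_{ii}. \tag{6}$$

Form

$$\widehat S=\sum_g\omega_ge_{w(g)}z_g^\top,\qquad \Delta=\sum_g\omega_g\Delta_g,\qquad \widetilde S=\sum_g\omega_gW_g,$$

$$\widetilde L=\sum_g\omega_g\big(z_gh_g^\top+h_gz_g^\top+h_gh_g^\top\big).$$

The step is *accepted* if it passes the two explicit tests

$$\max_i\Delta_{ii}\le1+\zeta,\qquad \|S-\widehat S\|_\infty\le3/K. \tag{7}$$

Its output has the parts as blocks and is given by

$$S'=\frac{\widetilde S}{1+\zeta},\qquad L'=\frac{\widetilde L}{1+\zeta},\qquad P'=S'+L'.$$

The output is again a state. Each $z_g$ and $h_g$ is supported in one part, and (6)–(7) give $\|S'\|_\infty\le1$. With $\Lambda_C=\operatorname{diag}(1/\mu_{wC})_{w\in B}$, we have

$$\widetilde L_{CC}=\widehat S_{BC}^\top\Lambda_CL_{BC}+L_{BC}^\top\Lambda_C\widehat S_{BC}+L_{BC}^\top\Lambda_CL_{BC}. \tag{8}$$

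Write $L_{BC}=UV_C^\top$. Then (8) equals $XV_C^\top+V_CX^\top$, where $X=\widehat S_{BC}^\top\Lambda_CU+\frac12V_C(U^\top\Lambda_CU)$. Hence $2r$ columns suffice, and all these factors are computed in $O(r\operatorname{nnz}(S)+pnr^2)$ operations.

### 3.2 Transfer of a certificate

**Proposition 1 (Backward certification).** *Suppose the step is accepted and $P'\preceq\theta'I$ with $\theta'\ge0$. Then $P\preceq\theta I$, where*

$$\theta=\sqrt{\nu(1+\zeta)(\theta'+2/K)}+\frac3{\sqrt K}. \tag{9}$$

*If $L=0$, then $\theta I-P$ is a positive multiple of $\theta'I-P'$ plus an explicit factorization. That factorization has one column with at most $K+1$ nonzeros per star, and $O(\operatorname{nnz}(S)+\operatorname{nnz}(S')+n)$ columns with at most two nonzeros. If $\theta'\le2$, then*

$$\theta\le\sqrt{\nu\theta'}+7/\sqrt K. \tag{10}$$

*Proof.* Set $\Theta=(1+\zeta)(\theta'+2/K)$ and $\vartheta=\sqrt{\Theta/\nu}$, and let $y_g=\vartheta e_{w(g)}-z_g-h_g$. Since $\sum_g\omega_ge_{w(g)}h_g^\top=L$, expansion and (6) give

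$$\sum_g\omega_gy_gy_g^\top=\Theta I-2\vartheta\operatorname{sym}(\widehat S+L)+(1+\zeta)P'+\frac{\Delta-\widetilde S}{K}.$$

Put $E=S-\widehat S$. Using $\Theta/\vartheta=\sqrt{\nu\Theta}$, we obtain

$$\begin{aligned}\theta I-P={}&\frac1{2\vartheta}\Big[\sum_g\omega_gy_gy_g^\top+(1+\zeta)(\theta'I-P')+\frac{2(1+\zeta)I-\Delta+\widetilde S}{K}\Big]\\&+\Big[\frac3{\sqrt K}I-\operatorname{sym}E\Big].\end{aligned} \tag{11}$$

By (6)–(7), $\|\Delta-\widetilde S\|_\infty\le2(1+\zeta)$. The third term in the first bracket is therefore diagonally dominant with nonnegative diagonal.

The absolute row sums of $E$ are at most $3/K$. Its absolute column sums are at most $1+\max_i\Delta_{ii}\le3$. Consequently, the second bracket equals

$$\frac12\sum_{w,i}|E_{wi}|\,v_{wi}v_{wi}^\top,\qquad v_{wi}=K^{1/4}e_w-\operatorname{sign}(E_{wi})K^{-1/4}e_i,$$

plus a nonnegative diagonal matrix. Every term in (11) is thus positive semidefinite.

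When $L=0$, each $h_g$ vanishes and $y_g$ has at most $K+1$ nonzeros. The support of $E$ lies in that of $S$, which gives the column count. Finally, $\theta'\le2$ and $\zeta\le1/K$ imply $\Theta\le\theta'+5/K$. Since $\sqrt{10}+3<7$, (10) follows. □

### 3.3 Control of the spectral norm

The loss in Proposition 1 depends on $K$. The next estimate does not. This allows the stars to be much smaller than the factor $p_*$ by which the blocks shrink.

**Proposition 2 (Forward spectral estimate).** *If $\|P\|\le1$, then with probability at least $1-n^{-2}$ the step is accepted and*

$$\|P'\|\le p\|P\|^2+5p\zeta. \tag{12}$$

*Proof.* We use the following case of the matrix Bernstein inequality [17, Theorem 1.6]. Let $Z_g$ be independent centered square matrices of order at most $n$. Suppose that each $\|Z_g\|$, as well as $\|\sum\mathbb EZ_gZ_g^\top\|$ and $\|\sum\mathbb EZ_g^\top Z_g\|$, is at most $4/D$. Then

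$$\Pr\Big(\Big\|\sum Z_g\Big\|\ge\zeta\Big)\le2n\,e^{-\zeta^2D/11}. \tag{13}$$

We have $\mathbb E\Delta_{ii}=\sum_w|S_{wi}|\le1$ and $\mathbb E\widehat S=S$. By (6) and Cauchy–Schwarz, $W_g^2\preceq\Delta_g$ and $z_gz_g^\top\preceq\Delta_g$. Also $\|W_g\|\le1$ and $\|z_g\|\le\|z_g\|_1\le1$. Hence

$$\sum_g\omega_g^2\,\mathbb E\Delta_g\preceq\frac2DI,\qquad \sum_g\omega_g^2e_{w(g)}e_{w(g)}^\top\preceq\frac4DI.$$

These bounds verify the hypotheses of (13) for the centered summands of $\widetilde S$, of $\widehat S$, and of each scalar $\Delta_{ii}$. Outside the corresponding exceptional events,

$$\|\widetilde S-\mathbb E\widetilde S\|\le\zeta,\qquad \|\widehat S-S\|\le\zeta,\qquad \max_i\Delta_{ii}\le1+\zeta. \tag{14}$$

For the second test in (7), the expected $\ell_1$ error of row $w$ on a part $C$ is at most

$$\mu_{wC}\sqrt{\operatorname{nnz}(s_{wC})/R_{wC}}\le\mu_{wC}/K.$$

The expected error of the whole row is therefore at most $2/K$. Replacing star $g$ changes this error by at most $2\omega_g$, and $\sum(2\omega_g)^2\le16/D$ over the stars of the row. The bounded-differences inequality [11] shows that the error exceeds $2/K+\zeta$ with probability at most $e^{-\zeta^2D/8}$. Note that $2/K+\zeta\le3/K$. Since $\zeta^2D\ge n^{\delta/3}$, all exceptional events together have probability at most $n^{-2}$.

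Distinct samples of a star are independent, so

$$\mathbb E(\widetilde S+\widetilde L)_{CC}=P_{BC}^\top\Lambda_CP_{BC}.$$

By (5), this matrix has norm at most $p\|P\|^2$. Moreover, $\|L\|\le\|P\|+\|S\|\le2$, so (8) and (14) give $\|\widetilde L-\mathbb E\widetilde L\|\le4p\zeta$. Adding the error in $\widetilde S$ proves (12). □

## 4 Verified bounds with small overhead

### 4.1 The algorithm

Steps with $p=1$ first drive the norm down. A bounded number of steps with $p=p_*$ then reduces the blocks to single coordinates, where the norm can be read off. Put

$$J_1=\lceil1/\delta\rceil,\qquad K_*=\lceil n^{\delta/J_1}\rceil,\qquad a=\frac{\delta}{J_1}\,2^{-J_1-1}.$$

**Algorithm 1** Verified upper bound for $P=S+L$

For each integer $J_0\ge0$ with $2^{J_0}\le\log^2n$, perform the following run. Abandon it if any step is rejected.

1. Start with one block and $P_0=P$. Set $u_j=n^{-a2^{j-J_0}}$ for $0\le j\le J_0$.
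2. For $j=0,\dots,J_0-1$, obtain $P_{j+1}$ from $P_j$ using $p=1$ and $K=K_j:=\lceil u_j^{-2}\log^6n\rceil$.
3. Perform $J_1$ further steps using $p=p_*$ and $K=K_*$. Let $J=J_0+J_1$. Since $p_*^{J_1}\ge n$, the matrix $P_J$ is diagonal.
4. Set $\theta_J=\|P_J\|$ and compute $\theta_{J-1},\dots,\theta_0$ by (9).

Return the smallest $\theta_0$ found, or $+\infty$ if every run was abandoned.

All star sizes lie between $2$ and $1/\zeta$, because $K_j\le n^{a+o(1)}$ and $K_*\le p_*$.

### 4.2 Validity, cost and quality

**Theorem 1 (Verified spectral bound).** *Fix $\gamma\in(0,1]$, put $c=2^{-24/\gamma}$, and let $n$ be sufficiently large. Let $S$ be symmetric with $m$ nonzeros and $\|S\|_\infty\le1$. Let $L=UV^\top$ be symmetric, with $r$ columns in each factor, and put $P=S+L$. Algorithm 1 uses $O((m+n)(1+r)^2n^\gamma)$ operations, and its output $\theta$ has the following properties.*

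1. *If $\theta$ is finite, then $P\preceq\theta I$.*
2. *If $\|P\|\le1-1/\log n$, then with probability at least $1-1/n$,*
$$\theta\le\max\{\|P\|,\,n^{-1/2}\}^{c}.$$
3. *If $L=0$ and $\theta$ is finite, the run supplies a factorization of $\theta I-P$ whose size and checking cost are $O((m+n)n^\gamma)$.*

*Proof.* Statement 1 follows from Proposition 1 by backward induction.

For the cost, let $m_j=\operatorname{nnz}(S_j)+p_*Dn$, where $S_j$ is the sparse part of $P_j$. A step draws at most $K^2\operatorname{nnz}(S_j)+p_*Dn$ stars, each contributing at most $K^2$ entries. Hence $m_{j+1}\le K^4m_j$. Sampling and assembly take $O(K^4m_j\log n)$ operations. The low-rank update takes $O(m_jr_j^2)$ operations, where $r_j=2^jr=O(r\log^2n)$. Now

$$m_0=O((m+n)n^{6\delta}),\qquad K_*^{4J_1}=O(n^{4\delta}),$$

$$\prod_{j<J_0}K_j^4\le(2\log^6n)^{4J_0}n^{8a}\le n^\delta.$$

The total over all runs is $(m+n)(1+r)^2n^{11\delta}$ times a power of $\log n$, which proves the cost bound. Unrolling (11) with the same estimates proves statement 3.

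For statement 2, let $\sigma=\max\{\|P\|,n^{-1/2}\}$. Consider the least $J_0\ge0$ with $\sigma^{2^{J_0}}\le1/(4p_*)$. Minimality, $(4p_*)^2\le n$ and $\sigma\le1-1/\log n$ give

$$\sigma^{2^{J_0}}\ge1/n,\qquad 2^{J_0}\le\log^2n. \tag{15}$$

This value is therefore among those tried. Apply Proposition 2 successively along its run. The following bounds keep every $\|P_j\|$ at most one, so all applications succeed with probability at least $1-1/n$.

During the steps with $p=1$, induction gives

$$\|P_j\|\le\sigma^{2^j}+5(2^j-1)\zeta\le1.$$

Here we use $(x+y)^2\le x^2+2y$ for $x,y\ge0$ with $x+y\le1$. In particular, $\|P_{J_0}\|\le1/(2p_*)$. The remaining steps preserve this bound, since

$$\frac{p_*}{(2p_*)^2}+5p_*\zeta\le\frac1{2p_*}.$$

Thus $\theta_J\le1/K_*$.

We now pass backward. Since $\sqrt{32}+7<16$, inequality (10) gives

$$\theta_{J-i}\le16K_*^{-2^{-i}},\qquad 0\le i\le J_1.$$

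Hence $\theta_{J_0}\le16n^{-2a}\le u_{J_0}$. For $j<J_0$ we have $\nu=1$, $u_j=\sqrt{u_{j+1}}$ and $7/\sqrt{K_j}\le7u_j/\log^3n$. Another induction with (10) gives

$$\theta_j\le u_j(1+14/\log^3n).$$

All these bounds are at most $2$, as (10) requires. By (15), $u_0\le\sigma^a$. Also $\sigma^{-a/2}\ge1+a/(2\log n)$, so $\theta_0\le\sigma^{a/2}$ for large $n$. Finally, $1/\delta\ge12$ implies

$$a/2\ge\delta^22^{-1/\delta-4}\ge2^{-2/\delta}=c. \qquad\square$$

### 4.3 A replacement for the Gershgorin safeguard

Let $H\succeq0$ be given as a sum of $r$ weighted rank-one terms. Define

$$\tau=\max_i\Big(q_{ii}+\sum_{j\ne i}|q_{ij}|\Big)+\operatorname{tr}H,\qquad \Omega=\tau-\underline\lambda^{\mathrm G},\qquad G=\lambda_{\min}(Q+H)-\underline\lambda^{\mathrm G}.$$

Then $0\le G\le\Omega$. We exclude the trivial case $\Omega=0$ and call $G/\Omega$ the *relative gap*.

**Corollary 1 (Certified gain over Gershgorin).** *For $\gamma$, $c$ and $n$ as in Theorem 1, one can compute in $O((\operatorname{nnz}(Q)+n)(1+r)^2n^\gamma)$ operations a number that always satisfies*

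$$\underline\lambda^{\mathrm G}\le\underline\lambda\le\lambda_{\min}(Q+H).$$

*If $G/\Omega\ge1/\log n$, then with probability at least $1-1/n$,*

$$\underline\lambda\ge\underline\lambda^{\mathrm G}+\frac c2\,G.$$

*For $H=0$, the computation also supplies a factorization of $Q-\underline\lambda I$ of size $O((\operatorname{nnz}(Q)+n)n^\gamma)$.*

*Proof.* Apply Theorem 1 to $S=(\tau I-Q)/\Omega$ and $L=-H/\Omega$. Then $\|S\|_\infty\le1$, $P\succeq0$ and $\|P\|=1-G/\Omega$. Return $\underline\lambda=\max\{\underline\lambda^{\mathrm G},\tau-\Omega\theta\}$. With $\sigma=\max\{\|P\|,n^{-1/2}\}$, concavity gives

$$1-\sigma^c\ge c(1-\sigma)\ge\frac{cG}{2\Omega}.$$

For $H=0$, the factorization comes from statement 3 of Theorem 1 or from diagonal dominance. □

Every $\rho\ge\max\{0,\mu-\underline\lambda\}$ therefore passes (2).

The corollary also applies to graph expansion. Let $Q$ be the Laplacian of a $d$-regular graph and take $H=(2d/n)\mathbf1\mathbf1^\top$. Whenever the spectral gap is at least $4d/\log n$, we obtain, with high probability, a verified lower bound within a constant factor of it in $O(dn^{1+\gamma})$ operations.

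## 5 Lower bounds for sparse factorizations

### 5.1 The hard matrices

Fix $d\ge3$ and put $b=d-1$. Erdős and Sachs [6] prove that, for every $g$, there is a $d$-regular graph with girth at least $g$ and $O(b^g)$ vertices. Passing to bipartite double covers gives bipartite $d$-regular graphs of arbitrarily large order $n$ and girth at least $\log_bn-O(1)$.

Marcus, Spielman and Srivastava [10] prove that every $d$-regular graph has an edge signing whose largest eigenvalue is at most $2\sqrt b$. Let $A=A_n$ be such a signed adjacency matrix for the graphs just described. Its spectrum is symmetric, so

$$\|A\|\le2\sqrt b<d=\|A\|_\infty.$$

For $Q=-A$, the Gershgorin shift is $d$, although a shift of $2\sqrt b$ suffices. All limits in this section are taken along this family.

**Lemma 1 (A locally positive test matrix).** *Fix $0<\kappa<1$ and $0<\alpha<\kappa/4$, and put $s=\lceil n^\alpha\rceil$. For large $n$ there is a symmetric matrix $Y$ with unit diagonal such that*

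$$\langle A,Y\rangle=db^{-\kappa}n,\qquad \|Y\|=O(n^{(1-\kappa)/2}\log n),$$

*and every principal submatrix of order at most $s$ is positive definite. Moreover,*

$$v^\top Yv\ge-\frac{\operatorname{nnz}(v)\,\|v\|^2}{s-1}\qquad\text{for all }v. \tag{16}$$

*Proof.* Choose $T=\frac12\log_bn-O(1)$ so that $2T+2$ is less than the girth. Any two vertices are then joined by at most one nonbacktracking walk of length at most $T+1$. For a subgraph $\mathcal G$, let $A_k^{\mathcal G}(u,v)$ be the sum of the signs of the nonbacktracking walks of length $k$ from $u$ to $v$ in $\mathcal G$. Define

$$Z_{\mathcal G}(t)=\sum_{k=0}^Tt^kA_k^{\mathcal G},\qquad t_0=b^{-\kappa}.$$

Let $Y$ be $Z_{\mathcal G}(t_0)$ for the whole graph. It has unit diagonal and equals $t_0A_{uv}$ on edges. Its absolute row sums are $O(T(bt_0)^T)$. This proves the two displayed properties.

Let $X$ be a set of at most $s$ vertices. Let $\mathcal G$ consist of $X$ and all nonbacktracking walks of length at most $T$ between its members. Then $\mathcal G$ has at most $s^2(T+1)$ vertices, and $Y_{XX}=Z_{\mathcal G}(t_0)_{XX}$.

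Write $A_k=A_k^{\mathcal G}$, and let $\mathcal D$ be the degree matrix of $\mathcal G$. The standard nonbacktracking recurrences [16] are

$$A_1^2=A_2+\mathcal D,\qquad A_1A_k=A_{k+1}+(\mathcal D-I)A_{k-1}\quad(k\ge2).$$

They hold with signs because an edge traversed twice contributes $+1$. They give

$$\big(I-tA_1+t^2(\mathcal D-I)\big)Z_{\mathcal G}(t)=(1-t^2)I-t^{T+1}A_{T+1}+t^{T+2}(\mathcal D-I)A_T.$$

The entries of $A_T$ and $A_{T+1}$ lie in $\{0,\pm1\}$. For $0\le t\le t_0$, the last two terms therefore have norm

$$O(s^2Tt_0^T)=O(n^{2\alpha-\kappa/2}\log n)=o(1).$$

Thus $Z_{\mathcal G}(t)$ is nonsingular throughout $[0,t_0]$. It is symmetric, continuous in $t$, and equal to $I$ at zero. Hence it is positive definite at $t_0$, and so is $Y_{XX}$.

For (16), we use Maurey's sampling argument. Given $v\ne0$, let $\widetilde v$ be the sum of $s$ independent vectors, each equal to $\operatorname{sign}(v_i)e_i$ with probability $|v_i|/\|v\|_1$. Then

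$$0\le\mathbb E\,\widetilde v^\top Y\widetilde v=s+s(s-1)\frac{v^\top Yv}{\|v\|_1^2}.$$

The inequality $\|v\|_1^2\le\operatorname{nnz}(v)\|v\|^2$ completes the proof. □

### 5.2 The size threshold

**Theorem 2 (Shift forced by a small factorization).** *Fix $0<\gamma<1/4$. Let $H\succeq0$ satisfy $\operatorname{tr}H\le\sqrt n$. If $-A+H+\rho I$ has a factorization of size $O(n^{1+\gamma})$, then*

$$\rho\ge d(d-1)^{-4\gamma}-o(1).$$

*The error term is uniform in $H$ and in the factorization, for a fixed constant in the size bound. Columns with at most two nonzeros may be omitted from the size count.*

*Proof.* We may assume $\rho\le d$. Choose $4\gamma<\kappa<1$ and $\gamma<\alpha<\kappa/4$, and take $Y$ from Lemma 1. Note that $\|Y\|\operatorname{tr}H=o(n)$. Pairing the factorization with $Y$ gives

$$(\rho-db^{-\kappa})n+o(n)=\sum_jv_j^\top Yv_j. \tag{17}$$

Columns with at most two nonzeros contribute nonnegative terms. Among the others, those with $\|v_j\|^2\le4d$ contribute at least $-O(n^{1+\gamma}/s)=-o(n)$, by (16).

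Let $\Sigma$ be the sum of $v_jv_j^\top$ over the remaining columns, and let $k$ be their number. Then $\operatorname{tr}\Sigma\ge4dk$, $\operatorname{rank}\Sigma\le k$ and $\Sigma\preceq2dI+H$. Taking traces on the range of $\Sigma$ yields

$$\operatorname{tr}\Sigma\le2dk+\operatorname{tr}H\le\tfrac12\operatorname{tr}\Sigma+\operatorname{tr}H.$$

These columns therefore contribute at least $-2\|Y\|\operatorname{tr}H=-o(n)$. Equation (17) gives $\rho\ge db^{-\kappa}-o(1)$. Let $\kappa$ decrease to $4\gamma$. □

The theorem covers complete factorizations, rectangular factors, and incomplete factorizations with an arbitrarily dense diagonally dominant remainder. The corrections in [1, Proposition 3] have trace at most $r_{\max}\beta_{\max}$, the product of the rank cap and the weight bound. They meet the hypothesis whenever this product is at most $\sqrt n$.

**Corollary 2 (Almost-linear threshold).** *Let $\rho_n(\gamma)$ be the infimum of the shifts for which $\rho I-A_n$ has a factorization of size at most $n^{1+\gamma}$. For fixed $0<\gamma<1/4$ and large $n$,*

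$$d(d-1)^{-4\gamma}-o(1)\ \le\ \rho_n(\gamma)\ \le\ d\left(\frac{2\sqrt{d-1}}{d}\right)^{2^{-48/\gamma}}<d.$$

*Factorizations of size $n^{1+o(1)}$ require a shift of $d-o(1)$, even with a correction as in Theorem 2.*

*Proof.* The lower bounds follow from Theorem 2, with $\gamma$ arbitrarily small for the last assertion. For the upper bound, apply Theorem 1 with parameter $\gamma/2$ to $S=A/d$ and $L=0$. □

### 5.3 Effect on DC iterations

Let $F$ equal $f$ on $\mathcal K$ and $+\infty$ elsewhere. The model at $x_k$ is

$$\Phi_k(x)=F(x)+\tfrac12(x-x_k)^\top M_k(x-x_k).$$

The accepted steps in [1, Theorem 1] satisfy $\Phi_k(x_{k+1})\le\Phi_k(x_k)$.

Take $d=5$ and $0<\varepsilon\le1/5$, and define

$$Q=\big((\|A\|+\varepsilon)I-A\big)\oplus(-1),\qquad q=0,\qquad \mathcal K=\mathbb R^n\times[0,1].$$

Start from $x_0=(v,1)$, where $v$ is a unit eigenvector of $A$ with eigenvalue $\|A\|$. This program has one negative eigenvalue and compact level sets. Its initial stationarity residual is $\operatorname{dist}(0,\partial F(x_0))=\varepsilon$.

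**Proposition 3 (Iteration cost of small certificates).** *The metric $2e_{n+1}e_{n+1}^\top$ satisfies (2) with $\mu=\varepsilon$ and reaches the global minimizer in one exact step.*

*Let $n$ be sufficiently large, independently of $\varepsilon$. Suppose each $M_k=H_k+\rho_kI$ has $H_k\succeq0$ and $\operatorname{tr}H_k\le\sqrt n$, and each $Q+M_k$ has a factorization of size at most $n^{1.01}$. Then every sequence with $\Phi_k(x_{k+1})\le\Phi_k(x_k)$ needs at least $1/(8\varepsilon)$ steps to halve the stationarity residual.*

*Proof.* For the rank-one metric, the model is separable and is minimized at $(0,1)$.

For the other metrics, restrict the factorization to the first $n$ coordinates. Theorem 2 gives

$$\rho_k+\|A\|+\varepsilon\ge5\cdot4^{-0.04}-o(1).$$

Since $\|A\|\le4$ and $5\cdot4^{-0.04}>4.73$, we have $\rho_k\ge1/2$ for large $n$. Therefore

$$F(x_k)-F(x_{k+1})\ge\tfrac14\|x_{k+1}-x_k\|^2.$$

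The total available decrease is $\varepsilon/2$, so Cauchy–Schwarz gives $\|x_N-x_0\|^2\le2\varepsilon N$. The first block of $Q$ has smallest eigenvalue $\varepsilon$. The residual at $x_N$ is consequently at least $\varepsilon(1-\sqrt{2\varepsilon N})$, which exceeds $\varepsilon/2$ when $N<1/(8\varepsilon)$. □

## 6 Discussion

Corollary 2 locates the threshold but does not determine the gain above it. On the hard family with fixed $d$, the fraction of the gap that can be closed lies between $2^{-O(1/\gamma)}$ and $O(\gamma)$. The exponential loss in our construction comes from taking one square root for each of the $J_1$ splitting steps. We do not know whether it is necessary.

Theorem 1 is an asymptotic result in exact arithmetic. Its constants are far from practical, and no floating-point analysis is given. Theorem 2 concerns explicit factorizations and is not a time lower bound for all verification algorithms. In particular, when $L\ne0$, Algorithm 1 stores its columns in sparse-plus-low-rank form, which that theorem does not cover.

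Some restriction on $H$ is essential in Theorem 2. For $H=(\|A\|I+A)^2/(4\|A\|)$, the polarization identity gives

$$-A+H=\frac{(\|A\|I-A)^2}{4\|A\|}.$$

This is a factorization of linear size with no scalar shift. The correction has norm $\|A\|$, but its rank and trace are proportional to $n$, so it lies outside the low-rank regime of [1].

## 7 Conclusion

The Gershgorin fallback of certified LazyIPDCA can be improved with an arbitrarily small polynomial overhead. For relative gaps of at least $1/\log n$, localized squaring closes a constant fraction of the gap with high probability, accounts for the low-rank correction, and never returns an invalid bound. Among explicit factorizations, a polynomial overhead is also necessary in the worst case, even for bounded-degree Hessians and corrections of trace up to $\sqrt n$.
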